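\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Eff}{\mathit{Eff}}
\newcommand{\Sens}{\mathit{Sens}}
\newcommand{\cas}{\mathit{case}}
\newcommand{\look}{\mathit{look}}
\newcommand{\R}{\mathcal{R}}

\title{A Short Proof of the Soundness and Completeness of\\
State-Based Regression with Sensing Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuan, Baral and Son defined a state-based regression function for
tree-shaped conditional plans, in domains with Boolean fluents,
three-valued states, sensing actions and no conditional effects. Their
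main result is that (i) every regression solution of a planning problem
is a progression solution, and (ii) every progression solution has an
equivalent, non-redundant regression solution. We give a short,
self-contained proof of both statements for the same definitions. Call a
plan \emph{explicit} if each branch condition mentions all the fluents
that have just been sensed. Every solution can be made explicit, and
subplans of explicit plans are explicit. Hence a smallest explicit
solution is non-redundant, and one structural induction shows that it can
be regressed.
\end{abstract}

\section{Introduction and Motivation}

A plan can be checked in two directions. \emph{Progression} runs it from
the initial state and tests the goal at the end. \emph{Regression} starts
with the goal, works back through the plan to a condition that suffices
for success, and tests this condition in the initial state. A planner
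that searches backwards relies on two guarantees: the plans it accepts
must work (soundness), and it must accept some plan whenever one works
(completeness).

Tuan, Baral and Son \cite{TBS06} give these guarantees for STRIPS-like
domains with incomplete information and sensing actions, where plans
branch on what is sensed. Completeness is the harder half, because their
regression function rejects some correct plans. It rejects a non-sensing
action that contributes nothing to the current subgoal. It can also
reject a plan in which nothing is superfluous.

\begin{example}[Charging a Phone]\label{ex:phone}
A traveller enters a hotel room knowing nothing about it. The sensing
action $\look$ tells her whether the socket is round ($r$) and whether
the window is open ($w$). Action $b_1$ requires $r$, action $b_2$
requires $\neg r$, and either one achieves her goal $h$ of charging her
phone. The plan
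\[
\look;\cas(r\to b_1,\ \neg r\to b_2)
\]
works, and no part of it can be dropped. Yet it cannot be regressed:
regression over $\look$ needs a value of $w$ in each branch.
\end{example}

A completeness proof therefore has to split some branches and prune
others. In \cite{TBS06} the two operations are interleaved, while
maintaining a normal form that pruning can destroy; the argument takes
nine lemmas. We split first, into a weaker normal form that pruning
preserves, and then prune by taking a smallest solution. The theorems are
those of \cite{TBS06}, and our contribution is their proof. It consists
of three structural inductions:
\begin{itemize}
\item a plan succeeds from every state that contains its regression
(Lemma~\ref{lem:sound});
\item every solution can be replaced by an explicit one
(Lemma~\ref{lem:explicit}); and
\item every explicit, non-redundant solution can be regressed to a subset
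of its starting state (Lemma~\ref{lem:main}).
\end{itemize}
No result of \cite{TBS06}, or of any other work, is assumed.

Sections~\ref{sec:back} and~\ref{sec:reg} recall progression and
regression. Section~\ref{sec:res} contains the proofs.
Section~\ref{sec:rel} compares them with earlier work, and
Section~\ref{sec:conc} discusses their scope.

\section{Background}\label{sec:back}

The definitions in this section and the next are those of \cite{TBS06},
written with sets of literals in place of pairs of sets of fluents.

\subsection{Action and Plan Representation}

Let $A$ be a finite set of Boolean fluents. A \emph{literal} is $f$ or
$\neg f$, with $f\in A$. For a set $L$ of literals, $\overline L$ is the
set of their complements, and $L$ is \emph{consistent} if
$L\cap\overline L=\emptyset$. For $X\subseteq A$, we write $L|X$ for the
set of literals of $L$ whose fluents lie in $X$, and $L-X$ for the rest
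of $L$. The set $L$ \emph{decides} $X$ if it contains $f$ or $\neg f$ for
every $f\in X$. A \emph{valuation} of $X$ consists of exactly one literal
for each fluent of $X$.

A \emph{state} is a consistent set of literals. Both the a-state
$\langle T,F\rangle$ and the p-state $[T,F]$ of \cite{TBS06} correspond
to the state $T\cup\{\neg f: f\in F\}$. Their relation
$\sigma\in ext(\delta)$ thus becomes $\delta\subseteq\sigma$.

A \emph{planning problem} $P=\langle A,O,I,G\rangle$ has a finite set $O$
of actions, an initial state $I$ and a goal state $G$. We fix $P$
throughout. Each action $a$ has a set $\Pre_a$ of literals as its
precondition, and is of one of two kinds.
\begin{itemize}
\item A \emph{non-sensing} action has a consistent set of effects,
$\Eff_a=\mathit{Add}_a\cup\{\neg f:f\in\mathit{Del}_a\}$.
\item A \emph{sensing} action has a set $\Sens_a$ of fluents, none of
which occurs in $\Pre_a$.
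\end{itemize}

\begin{definition}[Conditional Plan]
Plans are the finite expressions generated by three rules:
\begin{itemize}
\item the empty plan $[\,]$;
\item $a;p$, for a non-sensing action $a$ and a plan $p$ (we abbreviate
$a;[\,]$ to $a$);
\item the \emph{case plan}
$a;\cas(\varphi_1\to p_1,\dots,\varphi_n\to p_n)$, for a sensing action
$a$, plans $p_i$, and mutually exclusive conjunctions of literals
$\varphi_i$.
\end{itemize}
We call $\varphi_i$ the \emph{guard} and $p_i$ the \emph{body} of the
$i$th branch. A guard is identified with its set of literals, so mutual
exclusion says that no state contains the guards of two branches.
\end{definition}

\subsection{The Progression Function}

\begin{definition}[Transition Function]
If $\Pre_a\not\subseteq\sigma$, then $\Phi(a,\sigma)=\{\bot\}$, where
$\bot$ denotes failure. Otherwise $\Phi(a,\sigma)$ is the following set
of \emph{outcomes}.
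\begin{itemize}
\item For non-sensing $a$, the only outcome is
$\sigma^a=(\sigma\setminus\overline{\Eff_a})\cup\Eff_a$.
\item For sensing $a$, let $U$ consist of the fluents of $\Sens_a$ that
do not occur in $\sigma$. The outcomes are the states $\sigma\cup u$,
where $u$ is a valuation of $U$.
\end{itemize}
\end{definition}

The state $\sigma^a$ contains all of $\Eff_a$ and none of
$\overline{\Eff_a}$, and agrees with $\sigma$ on all other literals.
Hence, for every state $\delta$,
\begin{equation}\label{eq:step}
\delta\subseteq\sigma^a
\quad\Longleftrightarrow\quad
\delta\cap\overline{\Eff_a}=\emptyset
\ \text{ and }\
\delta\setminus\Eff_a\subseteq\sigma .
\end{equation}

The extended function $\Phi^*(c,\sigma)$ collects the results of all runs
of the plan $c$ from $\sigma$. After a sensing action, a run enters the
branch whose guard is contained in the outcome. It ends in $\bot$ if
there is no such branch or if a precondition fails. We say that $c$
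\emph{succeeds from} $\sigma$ if every member of $\Phi^*(c,\sigma)$ is a
state containing $G$. Equivalently, success is given by the following
recursion, which is all that we use.
\begin{enumerate}[(P1)]
\item $[\,]$ succeeds from $\sigma$ iff $G\subseteq\sigma$.
\item $a;p$ succeeds from $\sigma$ iff $\Pre_a\subseteq\sigma$ and $p$
succeeds from $\sigma^a$.
\item $a;\cas(\varphi_1\to p_1,\dots,\varphi_n\to p_n)$ succeeds from
$\sigma$ iff $\Pre_a\subseteq\sigma$ and, for each outcome $\tau$, there
is an $i$ such that $\varphi_i\subseteq\tau$ and $p_i$ succeeds from
$\tau$.
\end{enumerate}
A \emph{progression solution} of $P$ is a plan that succeeds from $I$.

\section{The State-Based Regression Formulation}\label{sec:reg}

We set $\R(a,\cdot)=\bot$ whenever $a$ is not applicable in the sense
defined below.\footnote{We do the same if $\Pre_a$ is inconsistent. Such
an action can never be executed, and the formulas for $\R$ would not
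yield a state.}

\subsection{Regression Over Non-Sensing Actions}

\begin{definition}[Regression, Non-Sensing Action]
A non-sensing action $a$ is \emph{applicable} in a state $\delta$ if
\[
\text{(N1) }\ \delta\cap\Eff_a\neq\emptyset,\qquad
\text{(N2) }\ \delta\cap\overline{\Eff_a}=\emptyset,\qquad
\text{(N3) }\ \delta\cap\overline{\Pre_a}\subseteq\Eff_a .
\]
In that case $\R(a,\delta)=(\delta\setminus\Eff_a)\cup\Pre_a$.
\end{definition}

\subsection{Regression Over Sensing Actions}

The next definition combines Definitions 3.4, 3.8, 3.10, 3.12 and 3.15 of
\cite{TBS06}. The states $\delta_i'$ form the extension in which $a$ is
there called \emph{strongly applicable}, and $S$ is the \emph{sensed
set}.

\begin{definition}[Regression, Sensing Action]
A sensing action $a$ is \emph{applicable} in a set of states
$\Delta=\{\delta_1,\dots,\delta_n\}$ if there are a non-empty
$S\subseteq\Sens_a$ and states $\delta_i'\supseteq\delta_i$ such that
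\begin{enumerate}[(S1)]
\item every $\delta_i$ decides $\Sens_a$;
\item the list $\delta_1'|S,\dots,\delta_n'|S$ contains each valuation of
$S$ exactly once, and nothing else;
\item $\delta_i'-S$ is the same for all $i$; and
\item $\delta_i'\cap\overline{\Pre_a}=\emptyset$ for all $i$.
\end{enumerate}
In that case
$\R(a,\Delta)=\bigl((\delta_1\cup\dots\cup\delta_n)-S\bigr)\cup\Pre_a$.
\end{definition}

This value does not depend on the choices made. Indeed, $\delta_i$ and
$\delta_i'$ agree on $\Sens_a$ by (S1). So, by (S2) and (S3), $S$ is
exactly the set of fluents of $\Sens_a$ on which the $\delta_i$ do not
all agree.

\subsection{Regression Over Conditional Plans}

\begin{definition}[Extended Regression Function]
Let $\R^*([\,],G)=G$ and $\R^*(a;p,G)=\R(a,\R^*(p,G))$. For a case plan
$c=a;\cas(\varphi_1\to p_1,\dots,\varphi_n\to p_n)$, let
\begin{equation}\label{eq:case}
\R^*(c,G)=\R(a,\{\delta_1,\dots,\delta_n\}),
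\qquad\text{where }\ \delta_i=\R^*(p_i,G)\cup\varphi_i .
\end{equation}
The value is $\bot$ if a recursive call returns $\bot$ or some $\delta_i$
is inconsistent.
\end{definition}

If the $\delta_i$ in \eqref{eq:case} are states, they are distinct,
because the guards are mutually exclusive. A \emph{regression solution}
of $P$ is a plan $c$ for which $\R^*(c,G)$ is a state contained in $I$.

\section{Soundness and Completeness Results}\label{sec:res}

Each lemma below is proved by induction on the structure of the plan, for
all states $\sigma$ at once. The goal $G$ never changes.

\subsection{Soundness Result}

\begin{lemma}\label{lem:sound}
If $\R^*(c,G)$ is a state contained in the state $\sigma$, then $c$
succeeds from $\sigma$.
\end{lemma}

\begin{proof}
For $c=[\,]$ this is (P1). Otherwise the first action $a$ of $c$
satisfies $\Pre_a\subseteq\R^*(c,G)\subseteq\sigma$.

Let $c=a;p$ and $\delta=\R^*(p,G)$. We have (N2) and
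$\delta\setminus\Eff_a\subseteq\sigma$, so $\delta\subseteq\sigma^a$ by
\eqref{eq:step}. By induction $p$ succeeds from $\sigma^a$, and (P2)
applies.

Let $c$ be a case plan, with $\delta_i$ as in \eqref{eq:case} and with
$S$ and $\delta_i'$ witnessing applicability. Any outcome $\tau$ decides
$S$, so (S2) gives an $i$ with $\delta_i'|S=\tau|S$. Then
$\delta_i|S\subseteq\tau$, and also
$\delta_i-S\subseteq\R^*(c,G)\subseteq\sigma\subseteq\tau$. Thus $\tau$
contains $\delta_i=\R^*(p_i,G)\cup\varphi_i$. By induction $p_i$ succeeds
from $\tau$, and (P3) applies.
\end{proof}

Taking $\sigma=I$ gives the first theorem.

\begin{theorem}[Soundness; {\cite[Theorem 4.8]{TBS06}}]\label{thm:sound}
Every regression solution of $P$ is a progression solution of $P$.
\end{theorem}

\subsection{Completeness Result}

We first recall the terms in which completeness is stated
\cite[Definitions 4.11--4.13]{TBS06}.

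\begin{definition}[Subplan, Redundancy, Equivalence]
A \emph{subplan} of $c$ is a plan obtained from $c$ by one or more of the
following steps, each performed anywhere in the plan:
\begin{enumerate}[(i)]
\item deleting an occurrence of a non-sensing action;
\item deleting a case plan, or one branch of a case plan;
\item replacing a case plan by the body of one of its branches.
\end{enumerate}
Suppose that $c$ succeeds from $\sigma$. With respect to $(\sigma,G)$,
the plan $c$ is \emph{redundant} if one of its subplans succeeds from
$\sigma$, and a plan $c'$ is \emph{equivalent} to $c$ if $c'$ also
succeeds from $\sigma$.
\end{definition}

Our normal form is purely syntactic: it refers to neither the current
state nor the goal.

\begin{definition}[Explicit Plan]
A plan is \emph{explicit} if, in every case plan $a;\cas(\cdots)$
occurring in it, every guard decides $\Sens_a$.
\end{definition}

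\begin{lemma}\label{lem:explicit}
If a plan $c$ succeeds from $\sigma$, then some explicit plan succeeds
from $\sigma$.
\end{lemma}

\begin{proof}
The empty plan is explicit. If $c=a;p$, use induction to replace $p$ by
an explicit plan that succeeds from $\sigma^a$.

Let $c$ be a case plan whose sensing action $a$ has outcomes
$\tau_1,\dots,\tau_m$ in $\sigma$. From each $\tau_j$ the body of some
branch succeeds, so by induction some explicit plan $q_j$ does. If $m=1$,
then $\tau_1=\sigma$ and we take $q_1$. Otherwise we take
\[
a;\cas\bigl(\tau_1|\Sens_a\to q_1,\ \dots,\ \tau_m|\Sens_a\to q_m\bigr).
\]
Its guards are distinct valuations of $\Sens_a$, so this is an explicit
plan. It succeeds from $\sigma$ by (P3).
\end{proof}

\begin{lemma}\label{lem:main}
Suppose that $c$ is explicit and succeeds from $\sigma$, and that no
subplan of $c$ succeeds from $\sigma$. Then $\R^*(c,G)$ is a state
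contained in $\sigma$.
\end{lemma}

\begin{proof}
For $c=[\,]$ this is (P1). Otherwise the first action $a$ of $c$
satisfies $\Pre_a\subseteq\sigma$.

\smallskip
\emph{Case 1: $c=a;p$.} The explicit plan $p$ succeeds from $\sigma^a$.
No subplan $p'$ of $p$ does, since $a;p'$ would then succeed from
$\sigma$. By induction, $\delta=\R^*(p,G)$ is a state contained in
$\sigma^a$. Now \eqref{eq:step} gives (N2) and
\begin{equation}\label{eq:inside}
(\delta\setminus\Eff_a)\cup\Pre_a\subseteq\sigma .
\end{equation}
As $\sigma$ is consistent, \eqref{eq:inside} implies (N3). If (N1)
failed, \eqref{eq:inside} would give $\delta\subseteq\sigma$, and the
subplan $p$ would succeed from $\sigma$ by Lemma~\ref{lem:sound}. So $a$
is applicable in $\delta$, and $\R^*(c,G)$ is the left side of
\eqref{eq:inside}.

\smallskip
\emph{Case 2: $c=a;\cas(\varphi_1\to p_1,\dots,\varphi_n\to p_n)$.} Let
$U$ consist of the fluents of $\Sens_a$ that do not occur in $\sigma$.
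Then $U\neq\emptyset$; otherwise $\sigma$ would be the only outcome, and
one of the subplans $p_i$ would succeed from $\sigma$.

Every outcome contains exactly one guard, by (P3) and mutual exclusion.
Every guard is contained in at least one outcome, or its branch could be
deleted. It is contained in at most one, because it decides $\Sens_a$ and
distinct outcomes differ on $\Sens_a$. So we may list the outcomes,
without repetition, as $\tau_1,\dots,\tau_n$ with
$\varphi_i\subseteq\tau_i$.

The explicit plan $p_i$ succeeds from $\tau_i$. No subplan of $p_i$ does:
since only $\tau_i$ enters the $i$th branch, substituting it for $p_i$
would give a subplan of $c$ that succeeds from $\sigma$. By induction
$\R^*(p_i,G)$ is a state contained in $\tau_i$, and so
\[
\delta_i=\R^*(p_i,G)\cup\varphi_i\subseteq\tau_i .
\]
The choice $S=U$, $\delta_i'=\tau_i$ shows that $a$ is applicable in
$\{\delta_1,\dots,\delta_n\}$. Condition (S1) holds because $c$ is
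explicit; (S2) and (S3) hold because the $\tau_i$ are the states
$\sigma\cup u$ for the valuations $u$ of $U$; and (S4) holds because
$\tau_i$ is consistent and contains $\Pre_a$. Finally,
$\delta_i-U\subseteq\tau_i-U=\sigma$ for all $i$, so
\[
\R^*(c,G)=\bigl((\delta_1\cup\dots\cup\delta_n)-U\bigr)\cup\Pre_a
\subseteq\sigma. \qedhere
\]
\end{proof}

\begin{theorem}[Completeness; {\cite[Theorem 4.27]{TBS06}}]
\label{thm:complete}
For every progression solution $c$ of $P$, there is a regression solution
$c'$ of $P$ that, with respect to $(I,G)$, is equivalent to $c$ and is
not redundant.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:explicit}, $P$ has an explicit progression solution.
Choose one, $c'$, in which the total number of action occurrences and
branches is least. It succeeds from $I$, so it is equivalent to $c$. Each
of the steps (i)--(iii) lowers this number and leaves every surviving
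guard attached to the same sensing action. Thus every subplan of $c'$ is
explicit and smaller than $c'$, and so does not succeed from $I$. Hence
$c'$ is not redundant, and it is a regression solution by
Lemma~\ref{lem:main}.
\end{proof}

\begin{example}[Charging a Phone, continued]
In Example~\ref{ex:phone} we have $I=\emptyset$ and $G=\{h\}$. The two
branches regress to $\{r\}$ and $\{\neg r\}$, which violate (S1). So
Lemma~\ref{lem:main} is false without the word ``explicit''.
Lemma~\ref{lem:explicit} produces
\[
\look;\cas(r\wedge w\to b_1,\ r\wedge\neg w\to b_1,\
\neg r\wedge w\to b_2,\ \neg r\wedge\neg w\to b_2).
\]
Here the branches regress to the four valuations of $\{r,w\}$, and the
whole plan regresses to $\emptyset$.
\end{example}

\section{Related Work}\label{sec:rel}

Regression in planning goes back to Waldinger \cite{Wal77}. Pednault
\cite{Ped86} related it formally to progression for non-sensing actions,
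and Bonet and Geffner \cite{BG01} used it for heuristic search. For
sensing actions, Scherl and Levesque \cite{SL03} and Son and Baral
\cite{SB01} regress formulas. The transition function used here is the
0-approximation of \cite{SB01}.

The closest work is \cite{TBS06}, with its preliminary versions
\cite{TBZS04,TBS04}; we know of no proof of Theorem~\ref{thm:complete}
outside this line of work. Several of our individual steps come from
\cite{TBS06}. Lemma~\ref{lem:sound} condenses the soundness argument
given there. The derivation of (N1) from non-redundancy appears in its
Lemma 4.19, the use of the outcomes as the states $\delta_i'$ in its
Lemmas 4.21 and 4.23, the choice of a shortest action sequence in its
Lemma 4.24, and the splitting of branches in its Lemma 4.25.

The difference lies in the normal form. Definition 4.16 of \cite{TBS06}
places two conditions on the guards of a case plan. They must consist of
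a common part joined with each valuation of a non-empty set of sensed
fluents, and they must mention all of $\Sens_a$. The first condition is
lost when a branch is deleted. We keep only the second, which passes to
all subplans, so that a single minimal choice removes all redundancy at
once. The one-to-one correspondence between branches and outcomes then
follows in Case~2 of Lemma~\ref{lem:main}, with no theory of spanning or
factorable sets of guards. In addition, we always remove the first action
of a plan and keep the goal fixed. Action sequences therefore need no
separate treatment.

The minimal choice also avoids a gap. The proof of Lemma 4.26 of
\cite{TBS06} infers that a case plan cannot be replaced by one of its
branches from the fact that its sensing action has several outcomes. But
let $I=\emptyset$ and $G=\{h\}$, let $a$ sense $f$, and let $b$ have
effect $h$, both with empty preconditions. The construction in that proof
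returns $a;\cas(f\to b,\ \neg f\to b)$ unchanged, although the subplan
$b$ is a solution. Only this step of the argument is affected; the
completeness theorem holds as stated, as we have shown.

Two other lines of work contain related ideas. For classical plans, Fink
and Yang \cite{FY93} compare several ways in which a plan can be free of
useless actions. Case~1 of Lemma~\ref{lem:main} is a form of the
principle, familiar from that setting, that every action of a plan with
no correct proper subplan supports a later precondition or a goal. Zhao
and Shen \cite{ZS11} treat a-states as sets of literals and prove a
Hoare-style calculus for the 0-approximation complete by induction on
plans. Their sensing rule has one premise for each outcome, like the plan
built in Lemma~\ref{lem:explicit}. Their calculus derives every correct
plan, so non-redundancy and the applicability conditions of $\R$ do not
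arise.

\section{Conclusion and Discussion}\label{sec:conc}

We have proved the soundness and completeness theorems of \cite{TBS06},
including the non-redundancy clause, from three structural inductions and
one minimal choice. Lemma~\ref{lem:main} also supplies a simple
sufficient condition for a given progression solution to be a regression
solution: it is explicit and not redundant.

The setting is exactly that of \cite{TBS06}. It excludes conditional
effects and disjunctive initial knowledge, and no action may follow a
completed case plan. The preprint \cite{TBS04} allows arbitrary
sequential composition and uses a different notion of subplan; we make no
claim about that variant. As in \cite{TBS06}, equivalence means only that
both plans achieve the goal from the given state. The regression solution
may have more branches than the plan it replaces, as it does in
Example~\ref{ex:phone}.

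\end{document}
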